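# Statistical Inference on Globally Dependent Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In supervised graph inference, a rule that predicts edges from features of the vertices is learned from one observed network. We study this problem when the vertices are i.i.d. and the edges may be coupled throughout the network, provided that any two disjoint edges are independent. These are the hypotheses stated by Biau and Bleakley. For every vertex distribution and every totally bounded class of rules, we determine the minimax error of risk estimation up to universal constants. It is given by a number $\kappa_n$ that measures how well the class can be approximated with a single kernel. Applied to the centered class, the same number gives the minimax excess risk of selecting a rule, up to a factor $\log\log(1/\kappa_n)$. Moreover, a kernel machine is consistent whenever any procedure is. For classes of Vapnik-Chervonenkis dimension $V\ge 2$, the optimal worst-case rate is $n^{-1/(V+1)}$, in place of the classical $\sqrt{V/n}$.

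*Index Terms* — Graph inference, Pairwise independence, Minimax risk, Kernel methods, Vapnik-Chervonenkis dimension, Grothendieck's inequality.

*AMS Classification:* 62C20, 62G08, 68Q32, 05C80.

## 1 Introduction

Many networks come with measurements on their vertices, such as expression profiles of genes or sequences of proteins. Vert and Yamanishi [17] proposed to learn from a known network how the edges depend on these measurements, and Biau and Bleakley [3] gave a statistical model for the task. They wanted this model to cover *accelerating* networks, in which the behavior of each part depends on the whole. Accordingly, they let the law of the network change with the number $n$ of vertices, and they asked only that two edges without a common endpoint be independent. For a class of Vapnik-Chervonenkis (VC) dimension $V$, they stated an excess risk bound of order $\sqrt{V/n}$.

The proof of that bound treats $\lfloor n/2\rfloor$ disjoint edges as *mutually* independent, and it is correct under this stronger hypothesis. The distinction is harmless if the observed network is part of an infinite exchangeable one, since an infinite exchangeable sequence with pairwise independent terms is i.i.d. by de Finetti's theorem. For a network whose law depends on its size, no such argument is available.

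Later work on the problem has used stronger forms of independence. Papa, Clémençon and Bellet [14] obtain rates of order $\log n/n$ when the edges are independent given the vertices. Coregliano and Malliaris [5] characterize learnability from exchangeable networks in which disjoint sets of vertices are independent. For ordinary dependent samples, VC theory has been extended to ergodic sequences, without rates [1], and to Dobrushin-type conditions, which control the law of each observation given all the others [7, 16]. These results do not say what can be learned from a globally dependent network. The present paper answers this question.

- First, we identify the governing complexity, for each class and each vertex distribution. It is the best trade-off between the $L^1$ error of approximating the class by the unit ball of a kernel and a variance term adapted to graphs. In particular, whatever is learnable in this model is learnable by a kernel machine.

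- Second, we find the worst-case rate for VC classes, which is $n^{-1/(V+1)}$ up to universal constants. The number of vertices needed is therefore exponential in $V$, even when the best possible rule belongs to the class.

To our knowledge, the closest characterizations were obtained in other settings. Approximation in $L^1$ underlies the agnostic learning algorithm of Kalai et al. [12], and its dual yields statistical query lower bounds [6]. Approximate factorization norms characterize estimation and agnostic learning under noninteractive local privacy, up to logarithmic factors (Edmonds, Nikolov and Ullman [9]; Edmonds, Nikolov and Pitassi [8]). Our duality step is in the spirit of these papers. Their learners, however, have restricted access to independent data, whereas ours sees all the data. Our main task is thus to turn a dual solution into a network that satisfies the independence hypothesis exactly. For this we combine a factorization specific to graphs with the truncation method of Haagerup and Musat [10] and with Krivine's proof of Grothendieck's inequality [13].

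Section 2 describes the model. Section 3 states the minimax results and applies them to VC classes. Section 4 deals with convex risk minimization. All proofs are collected in Section 5.

## 2 The problem of inference on globally dependent graphs

Let $n\ge4$, and let $\mu$ be a Borel probability measure on a separable Banach space $\mathcal X$. A network consists of vertices $X_1,\dots,X_n\in\mathcal X$ and labels $Y_{ij}=Y_{ji}\in\{-1,1\}$, $i\neq j$. We denote by $\mathcal P_n(\mu)$ the set of network laws that satisfy the following hypotheses of [3].

**Assumption 2.1.** The vertices are i.i.d. with law $\mu$. The triples $(X_i,X_j,Y_{ij})$, $i\ne j$, have a common law. Two triples $(X_i,X_j,Y_{ij})$ and $(X_k,X_l,Y_{kl})$ are independent whenever $\{i,j\}\cap\{k,l\}=\emptyset$.

In [3], $\mu$ is also nonatomic. We do not need this, but it holds in all our counterexamples.

For $e=\{i,j\}$ we write $X_e=(X_i,X_j)$ and $Y_e=Y_{ij}$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu^2=\mu\otimes\mu$, while $\|\cdot\|$ is a Euclidean or operator norm. The letters $c$ and $C$ denote positive universal constants, and $\operatorname{clip}(t)=\max(-1,\min(1,t))$.

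A *rule* is a symmetric measurable function $g:\mathcal X^2\to[-1,1]$, where intermediate values stand for randomized predictions. With $\eta(x,y)=\mathbb E[Y_{12}\mid X_1=x,X_2=y]$, its probability of error and its empirical risk are

$$\mathbf R(g)=\frac12-\frac12\langle\eta,g\rangle,\qquad R_n(g)=\frac12-\frac12\binom n2^{-1}\sum_eY_e\,g(X_e).$$

As in [3], the risk refers to the law of the network, and not to hidden edges of the same realization.

Let $\mathcal G$ be a class of $\{-1,1\}$-valued rules. We assume that $\mathcal G$ is countable, to avoid questions of measurability, and totally bounded in $L^1(\mu^2)$, as every VC class is. We study three minimax quantities:

$$\mathcal E_n=\inf_{\hat R}\sup_{\mathcal P_n(\mu)}\mathbb E\sup_{g\in\mathcal G}|\hat R(g)-\mathbf R(g)|,$$

$$\mathcal M_n=\inf_{\hat g\in\mathcal G}\sup_{\mathcal P_n(\mu)}\mathbb E\Big[\mathbf R(\hat g)-\inf_{\mathcal G}\mathbf R\Big],\qquad \mathcal M_n^+=\inf_{\hat g}\sup_{\mathcal P_n(\mu)}\mathbb E\Big[\mathbf R(\hat g)-\inf_{\mathcal G}\mathbf R\Big]_+ .$$

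They correspond to estimating all the risks, selecting a rule from $\mathcal G$, and competing with $\mathcal G$ by means of an arbitrary rule. The procedures may be randomized and may depend on $\mu$.

## 3 Minimax risk

### 3.1 Error bounds

A *feature map* is a symmetric, square-integrable function $\Phi:\mathcal X^2\to\mathbb R^D$, with $D$ finite but arbitrary. It defines the kernel $\Phi(z)\cdot\Phi(z')$ on pairs of vertices. Set

$$\sigma_\Phi(x)=\sup_{\|w\|\le1}\int|w\cdot\Phi(x,y)|\,\mu(dy),\qquad \tau_n(\Phi)^2=\frac1n\int\sigma_\Phi^2\,d\mu+\frac1{n^2}\int\|\Phi\|^2d\mu^2 .$$

The first term accounts for fluctuations shared by the edges at one vertex, and the second for those of single edges. Write

$$\Delta_n(\Phi)=\binom n2^{-1}\sum_eY_e\Phi(X_e)-\int\eta\,\Phi\,d\mu^2 .$$

**Lemma 3.1** *Under Assumption 2.1, every feature map satisfies $\mathbb E\|\Delta_n(\Phi)\|\le7\tau_n(\Phi)$.*

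This suggests replacing a class $\mathcal F$ of symmetric functions by the unit ball of a kernel. We define the approximation error and the *kernel complexity* by

$$\varepsilon(\mathcal F,\Phi)=\sup_{f\in\mathcal F}\min_{\|w\|\le1}\|f-w\cdot\Phi\|_1,\qquad \kappa_n(\mathcal F)=\inf_\Phi\big\{\varepsilon(\mathcal F,\Phi)+\tau_n(\Phi)\big\}.$$

For instance, split $\mathcal X$ into $N$ cells of equal mass, and let $\mathcal G$ contain all $\{-1,1\}$-valued rules that are constant on each pair of cells. Take for $\Phi$ the vector of indicators of the unordered pairs of cells, multiplied by $N$. This gives $\kappa_n(\mathcal G)\le\sqrt{N/n}+N/n$, although the VC dimension is of order $N^2$.

### 3.2 Optimal risk behavior

Fix any $g_0\in\mathcal G$, and abbreviate $\kappa_n=\kappa_n(\mathcal G-g_0)\in[0,2]$. Our main theorem shows that the kernel complexity is also a lower bound.

**Theorem 3.1** *For all $n$, $\mu$ and $\mathcal G$ as in Section 2,*

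$$c\,\kappa_n(\mathcal G)\le\mathcal E_n\le4\kappa_n(\mathcal G),\tag{3.1}$$

$$\frac{c\,\kappa_n}{\log\log(40/\kappa_n)}\le\mathcal M_n\le7\kappa_n,\tag{3.2}$$

$$c\,\kappa_n^2\le\mathcal M_n^+\le7\kappa_n.\tag{3.3}$$

*If moreover $\kappa_{bn}\le\kappa_n/20$ for an integer $b\ge2$, then $\mathcal M_n\ge c\,\kappa_n/\log b$.*

The left side of (3.2) is read as $0$ when $\kappa_n=0$. By the last assertion, $\mathcal M_n$ has exactly the order of $\kappa_n$ whenever $\kappa_n$ has the order of a negative power of $n$. We do not know whether the iterated logarithm is needed in general, nor the exact order of $\mathcal M_n^+$ for every class.

### 3.3 Vapnik-Chervonenkis classes

In the worst case over VC classes, neither of these gaps appears, and empirical risk minimization is optimal without knowledge of $\mu$.

**Theorem 3.2** *Let $V\ge2$.*

*(i) If $\mathcal G$ has VC dimension at most $V$ and $g_n$ minimizes $R_n$ over $\mathcal G$, then, under Assumption 2.1,*

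$$\mathbb E\mathbf R(g_n)-\inf_{\mathcal G}\mathbf R\le2\,\mathbb E\sup_{g\in\mathcal G}|R_n(g)-\mathbf R(g)|\le C\,n^{-1/(V+1)} .$$

*(ii) There is a class $\mathcal G$ of VC dimension $V$ on $\mathcal X=\mathbb R$ with the following property. For each $n\ge4$ there is a nonatomic $\mu$ such that every procedure $\hat g$, with values in $\mathcal G$ or not, satisfies*

$$\mathbb E\mathbf R(\hat g)-\mathbf R(g^*)\ge c\,n^{-1/(V+1)}$$

*for some $g^*\in\mathcal G$ and some law in $\mathcal P_n(\mu)$ with $\eta=g^*/4$.*

In part (ii), each label is the value of $g^*$ flipped with probability $3/8$, so $g^*$ is the Bayes rule. The laws constructed also satisfy the convergence assumption of [3] as $n\to\infty$. Thus Corollary 3.1 and inequality (3.2) of [3] require more than the independence hypothesis as it is stated there. Part (i) shows that the consistency deduced from them remains true.

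Slow rates also occur for familiar rules under a fixed vertex distribution.

**Example: linear rules.** Let $\mu$ be uniform on $[0,1]^d$, and let $\gamma(x,y)=(|x_1-y_1|,\dots,|x_d-y_d|)$. For $d=2$, this is the representation of pairs used for the support vector machines in [3]. Let $\mathcal G$ consist of the rules $2\mathbf 1_{\{a\cdot\gamma>s\}}-1$ with $a\in\mathbb Q^d$ and $s\in\mathbb Q$, and take $g_0\equiv-1$. We prove in Section 5.5 that

$$\kappa_n\ge c_d\,n^{-2/d},\tag{3.4}$$

where $c_d>0$ depends only on $d$. By (3.2), no way of selecting a linear rule attains the rate $n^{-1/2}$ once $d\ge5$.

## 4 Convex risk minimization

Convex costs alone do not restore the classical rate. Consider the weighted votes $f=\sum_jw_jg_j$ with $g_j\in\mathcal G$ and $\sum_j|w_j|\le1$. They take values in $[-1,1]$, and their hinge risk is $2\mathbf R(f)$. Theorem 3.2(ii) therefore applies to them, so the boosting bound (4.3) of [3] also needs more than Assumption 2.1.

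On the other hand, a suitable convex program attains the upper bound in (3.3). We use the double hinge loss of du Plessis, Niu and Sugiyama [15], normalized as

$$\ell(y,t)=\max(0,\,1-yt,\,-2yt)=\max(1,|t|)-yt .$$

The label enters this loss only through a term that is linear in $t$. Given a feature map $\Phi$, let

$$\hat w\in\arg\min_{\|w\|\le1}\Big\{\int\max\big(1,|g_0+w\cdot\Phi|\big)\,d\mu^2-\binom n2^{-1}\sum_eY_e\,w\cdot\Phi(X_e)\Big\},$$

and define the *kernel machine* $\hat g_\Phi=\operatorname{clip}(g_0+\hat w\cdot\Phi)$.

**Theorem 4.1** *Under Assumption 2.1,*

$$\mathbb E\Big[\mathbf R(\hat g_\Phi)-\inf_{\mathcal G}\mathbf R\Big]_+\le\varepsilon(\mathcal G-g_0,\Phi)+7\tau_n(\Phi).$$

Both the integral above and the best $\Phi$ depend on $\mu$, but neither depends on the law of the edges.

Now let the class and the vertex distribution vary with $n$. Call a procedure *consistent* if $\mathbb E[\mathbf R(\hat g)-\inf_{\mathcal G_n}\mathbf R]_+$ tends to $0$ uniformly over $\mathcal P_n(\mu_n)$. Combining (3.3) with Theorem 4.1 gives:

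**Corollary 4.1** *For any sequence $(\mathcal G_n,\mu_n)$ as in Section 2, the following are equivalent:*

- *some procedure is consistent;*
- *$\kappa_n\to0$;*
- *the kernel machine is consistent for some sequence of feature maps.*

## 5 Proofs

We use symmetrization, the contraction principle and Hoeffding's inequality in their standard forms [4]. We also use the Efron-Stein inequality [4]: a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_l\mathbb E\operatorname{Var}_lZ$, where $\operatorname{Var}_l$ is the variance in the $l$-th variable alone. The symbol $\preceq$ denotes the positive semidefinite order.

### 5.1 Proof of Lemma 3.1

Put $\xi_e=Y_e\Phi(X_e)-\mathbb E[Y_e\Phi(X_e)]$. Disjoint edges give $\mathbb E\,\xi_e\cdot\xi_{e'}=0$, so

$$\mathbb E\Big\|\sum_e\xi_e\Big\|^2=\sum_i\mathbb E\Big\|\sum_{e\ni i}\xi_e\Big\|^2-\sum_e\mathbb E\|\xi_e\|^2\le\sum_i\mathbb E\Big\|\sum_{j\ne i}Y_{ij}\Phi(X_i,X_j)\Big\|^2\le n\,\mathbb EZ^2,$$

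where $Z=\sup_{\|w\|\le1}\sum_{j\ge2}|w\cdot\Phi(X_1,X_j)|$. This variable depends only on the i.i.d. vertices.

Condition on $X_1=x$, and put $t(x)=\int\|\Phi(x,y)\|^2\mu(dy)$. Symmetrization and contraction give $\mathbb EZ\le(n-1)\sigma_\Phi(x)+2\sqrt{(n-1)t(x)}$. Deleting the $j$-th term changes $Z$ by at most $\|\Phi(x,X_j)\|$, so $\operatorname{Var}Z\le(n-1)t(x)$ by the Efron-Stein inequality. Hence $\mathbb EZ^2\le2(n-1)^2\sigma_\Phi(x)^2+9(n-1)t(x)$. Integrating over $x$ yields

$$\mathbb E\|\Delta_n(\Phi)\|^2\le\frac8n\int\sigma_\Phi^2\,d\mu+\frac{36}{n(n-1)}\int t\,d\mu\le48\,\tau_n(\Phi)^2.\qquad\blacksquare$$

### 5.2 Proof of Theorem 3.1

All random functions in this section have finitely many possible outcomes. For a random function $\zeta:\mathcal X^2\to[-1,1]$, not necessarily symmetric, define

$$Q_\zeta(f)=\frac1n\,\mathbb E\int\Big(\int\zeta(x,y)f(x,y)\,\mu(dy)\Big)^2\mu(dx)+\frac1{n^2}\|f\|_2^2 .$$

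If a feature map $\Phi$ has coordinates $\Phi_k$, then

$$\sum_kQ_\zeta(\Phi_k)\le\tau_n(\Phi)^2.\tag{5.1}$$

Equality holds for $\zeta(x,y)=\operatorname{sign}(w_x\cdot\Phi(x,y))$, where $w_x$ attains the supremum in $\sigma_\Phi(x)$.

A *decoy* is a random symmetric function $\phi:\mathcal X^2\to[-1,1]$ such that $\mathbb E\phi=0$ pointwise and, for some $\zeta$,

$$\mathbb E\langle\phi,f\rangle^2\le Q_\zeta(f)\quad\text{for all symmetric }f\in L^2(\mu^2).\tag{5.2}$$

We need three propositions. The first says that decoys are dual to kernels.

**Proposition 5.1** *Let $\mathcal F$ be a uniformly bounded class of symmetric functions that is totally bounded in $L^1(\mu^2)$, and set $N(\phi)=\sup_{f\in\mathcal F}|\langle\phi,f\rangle|$. Every decoy satisfies $\mathbb EN(\phi)\le\kappa_n(\mathcal F)$. Some decoy $\phi$, with the same law as $-\phi$, satisfies $\mathbb EN(\phi)\ge\kappa_n(\mathcal F)/5$.*

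**Proof of Proposition 5.1.** For every feature map and every $\phi$ with $|\phi|\le1$,

$$N(\phi)\le\varepsilon(\mathcal F,\Phi)+\Big\|\int\phi\,\Phi\,d\mu^2\Big\|.\tag{5.3}$$

For a decoy, the last term has second moment at most $\tau_n(\Phi)^2$, by (5.1) and (5.2). This proves the first claim.

For the second, assume $\kappa_n(\mathcal F)>0$. By total boundedness, there is a finite partition of $\mathcal X$ into cells of positive mass such that $\|f-\bar f\|_1\le\kappa_n(\mathcal F)/10$ for all $f\in\mathcal F$. Here $\bar f$ is obtained by averaging $f$ over products of two cells. Let $\mathcal S\subset L^2(\mu^2)$ be the finite-dimensional space of symmetric step functions for this partition. We identify quadratic forms on $\mathcal S$ with self-adjoint operators. For such an operator $B$, let

$$v(B)=\sup\big\{\mathbb EN(\phi):\ \mathbb E\,\phi\otimes\phi\preceq Q_\zeta+B\big\},$$

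where the supremum is over random $\phi\in\mathcal S$ and random step functions $\zeta$, both bounded by $1$. Put $\lambda=v(0)$. We claim that

$$\kappa_n(\{\bar f:f\in\mathcal F\})\le4\lambda .$$

The function $v$ is nondecreasing, and it is concave because laws can be mixed. It is finite near $0$ because $Q_\zeta\succeq n^{-2}\mathrm{Id}$. It therefore has a supergradient $A\succeq0$ at $0$. Taking a deterministic $\phi$ and $B=\phi\otimes\phi-Q_\zeta$, we get

$$N(\phi)\le\lambda+\langle\phi,A\phi\rangle-\operatorname{tr}(AQ_\zeta)\qquad(\phi\in\mathcal S,\ |\phi|\le1).$$

The choice $\phi=0$ shows that $\operatorname{tr}(AQ_\zeta)\le\lambda$ for every step $\zeta$. The inequality also shows that $N(\phi)\le2\lambda$ whenever $|\phi|\le1$ and $\langle\phi,A\phi\rangle\le\lambda$. If $\lambda>0$, homogeneity gives

$$N(\phi)\le2\lambda\|\phi\|_\infty+2\sqrt\lambda\,\|A^{1/2}\phi\|_2\qquad(\phi\in\mathcal S).$$

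This also holds if $\lambda=0$: every small $\phi$ is feasible in $v(0)$, so $N$ then vanishes on $\mathcal S$.

The right side is the support function of the compact convex set

$$\{r+2\sqrt\lambda A^{1/2}w:\ r,w\in\mathcal S,\ \|r\|_1\le2\lambda,\ \|w\|_2\le1\},$$

so this set contains every $\bar f$. Let the coordinates $\Phi_k$ be the images under $2\sqrt\lambda A^{1/2}$ of an orthonormal basis of $\mathcal S$. The approximation error is then at most $2\lambda$. By the equality case of (5.1), $\tau_n(\Phi)^2=4\lambda\operatorname{tr}(AQ_\zeta)\le4\lambda^2$ for a suitable step $\zeta$. The claim follows.

Thus $4\lambda\ge\frac9{10}\kappa_n(\mathcal F)$, and some pair $(\phi,\zeta)$ that is feasible in $v(0)$ has $\mathbb EN(\phi)\ge\kappa_n(\mathcal F)/5$. Multiply $\phi$ by an independent uniform sign. Condition (5.2) extends from $\mathcal S$ to all symmetric $f$, since $\langle\phi,f\rangle=\langle\phi,\bar f\rangle$ and $Q_\zeta(\bar f)\le Q_\zeta(f)$ by Jensen's inequality. $\blacksquare$

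The next proposition is the main step. It says that any decoy can be added to any signal, with constant probability, without violating Assumption 2.1. For a symmetric $f:\mathcal X^2\to[-1,1]$, let $\mathbb G(f)$ be the law of the network whose vertices are i.i.d. with law $\mu$ and whose labels are conditionally independent with means $f(X_e)$.

**Proposition 5.2** *There is a universal $p>0$ with the following property. For every decoy $\phi$ and every symmetric measurable $\psi:\mathcal X^2\to[-1,1]$, there is a law $P\in\mathcal P_n(\mu)$ with $\eta=\psi/2$ such that, as measures,*

$$P\ge p\;\mathbb E\,\mathbb G\Big(\frac{\psi+\phi}2\Big).$$

Its proof is given in Section 5.3.

The last proposition builds new decoys from old ones. For $s\in\{-1,1\}^L$, write $\bar s=L^{-1}\sum_ls_l$. For $t\ge L^{-1/2}$, let $F_t:[-1,1]^L\to[-1,1]$ be the multilinear extension of $s\mapsto\operatorname{clip}(\bar s/t)$. Put $\theta_t=\mathbb E[s_1F_t(s)]$, where $s$ is uniform.

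**Proposition 5.3** *Let $\phi_1,\dots,\phi_L$ be independent copies of a decoy. Then $F_t(\phi_1,\dots,\phi_L)$, evaluated pointwise, is a decoy. Conditionally on $\phi_1$, so is $\frac12\big(F_t(\phi_1,\dots,\phi_L)-\theta_t\phi_1\big)$.*

**Proof of Proposition 5.3.** Both functions are bounded by $1$. They are centered because $F_t$ is multilinear and odd.

The derivative $\partial_lF_t$ does not depend on the $l$-th variable, and it is bounded by $1/(tL)\le L^{-1/2}$. By the Efron-Stein inequality and (5.2),

$$\operatorname{Var}\langle F_t,f\rangle\le\sum_l\mathbb E\langle\phi_l,f\,\partial_lF_t\rangle^2\le\sum_l\mathbb E\,Q_\zeta(f\,\partial_lF_t)\le Q_{\zeta'}(f).$$

Here $\zeta'=\sqrt L\,\zeta\,\partial_lF_t(\phi_1,\dots,\phi_L)$, where $l$ is uniform and $\zeta$, $l$ and $(\phi_1,\dots,\phi_L)$ are independent. The same computation applies with $\phi_1$ held fixed and the term $l=1$ omitted. $\blacksquare$

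We now prove Theorem 3.1.

*Upper bounds.* Fix $\Phi$, and let $\hat m=\binom n2^{-1}\sum_eY_e\Phi(X_e)$. If $w_f$ attains the minimum in the definition of $\varepsilon(\mathcal F,\Phi)$, then

$$\sup_{f\in\mathcal F}|w_f\cdot\hat m-\langle\eta,f\rangle|\le\varepsilon(\mathcal F,\Phi)+\|\Delta_n(\Phi)\| .$$

For (3.1), take $\mathcal F=\mathcal G$ and $\hat R(g)=(1-w_g\cdot\hat m)/2$. For (3.2) and (3.3), take $\mathcal F=\mathcal G-g_0$ and let $\hat g$ maximize $w_{g-g_0}\cdot\hat m$ up to an arbitrarily small error. Lemma 3.1 completes the argument in each case.

*A reduction for the lower bounds.* Draw $\psi$ at random and then, given $\psi$, a decoy $\phi$. Consider the auxiliary experiment in which the data have law $\mathbb G((\psi+\phi)/2)$, while the loss is computed with $\eta=\psi/2$. Our three losses are nonnegative. By Proposition 5.2, the worst-case expected loss of a procedure over $\mathcal P_n(\mu)$ is therefore at least $p$ times its expected loss in this experiment.

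*Lower bound in (3.1).* Let $\psi$ and $\phi$ be independent copies of the decoy that Proposition 5.1 provides for $\mathcal F=\mathcal G$. Exchanging them leaves the law of the data unchanged. The triangle inequality and Jensen's inequality then give

$$\mathcal E_n\ge\frac p8\,\mathbb EN(\psi-\phi)\ge\frac p8\,\mathbb EN(\psi)\ge\frac p{40}\,\kappa_n(\mathcal G).$$

*Lower bound in (3.2).* Assume $\kappa_n>0$. Let $\phi_1,\phi_2,\dots$ be independent copies of the decoy provided for $\mathcal F=\mathcal G-g_0$, and set

$$h(\phi)=\sup_{g\in\mathcal G}\langle\phi,g-g_0\rangle\ge0,\qquad\bar\phi_L=\frac1L\sum_{l\le L}\phi_l,\qquad a_L=\mathbb Eh(\bar\phi_L).$$

Since $N(\phi)\le h(\phi)+h(-\phi)$, we have $a_1\ge\kappa_n/10$.

Each $\bar\phi_M$ is a decoy. Let $\psi$ and $\phi$ be independent copies of it. The excess risk of $\hat g$ is $\frac14\big(h(\psi)-\langle\psi,\hat g-g_0\rangle\big)$. If $\hat g\in\mathcal G$, the symmetry of the auxiliary experiment gives

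$$\mathbb E\langle\psi,\hat g-g_0\rangle=\mathbb E\Big\langle\frac{\psi+\phi}2,\hat g-g_0\Big\rangle\le a_{2M}.$$

Thus $\mathcal M_n\ge\frac p4(a_M-a_{2M})$. Summing over $M=1,2,4,\dots,L/2$, we find that every power of two $L\ge2$ satisfies

$$\mathcal M_n\ge\frac p4\cdot\frac{\kappa_n/10-a_L}{\log_2L}.\tag{5.4}$$

It remains to choose $L$ so that $a_L\le\kappa_n/20$. The difference $\bar\phi_L-tF_t(\phi_1,\dots,\phi_L)$ is the multilinear extension of a function bounded in absolute value by $\mathbf 1_{\{|\bar s|>t\}}$, evaluated at independent centered arguments. At each point of $\mathcal X^2$, its expected absolute value is therefore at most $\mathbb P\{|\bar s|>t\}\le2e^{-Lt^2/2}$. The function $h$ is sublinear and bounded by $2\|\cdot\|_1$. By Propositions 5.1 and 5.3,

$$a_L\le t\,\kappa_n+4e^{-Lt^2/2}.$$

Take $t=1/40$, and let $L$ be the least power of two above $3200\log(160/\kappa_n)$. Then $a_L\le\kappa_n/20$, and (5.4) gives (3.2).

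For the last assertion of the theorem, note that $\tau_n(\Phi)/b\le\tau_{bn}(\Phi)$. By (5.3) and independence, $a_L\le\varepsilon(\mathcal G-g_0,\Phi)+\tau_n(\Phi)/\sqrt L$. Hence $a_L\le\kappa_{bn}$ whenever $L\ge b^2$. Now apply (5.4) with the least such power of two.

*Lower bound in (3.3).* Let $L=\lceil400/\kappa_n^2\rceil$ and $t=L^{-1/2}$. The variable $S=\sqrt L\,\bar s$ has $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, so $\mathbb E|S|\ge3^{-1/2}$ by Hölder's inequality. Therefore

$$\theta_t=L^{-1/2}\,\mathbb E\min(S^2,|S|)\ge L^{-1/2}\big(\mathbb E|S|-\tfrac14\big)\ge\tfrac14L^{-1/2}.$$

Take $\psi=\theta_t\phi_1/2$, and let $\phi$ be the second decoy of Proposition 5.3. In the auxiliary experiment the data have law $\mathbb G(F_t(\phi_1,\dots,\phi_L)/4)$, which is symmetric in $\phi_1,\dots,\phi_L$. Consequently, every procedure satisfies

$$\mathbb E\langle\phi_1,\hat g-g_0\rangle=\mathbb E\langle\bar\phi_L,\hat g\rangle\le\mathbb E\|\bar\phi_L\|_1\le L^{-1/2}\le\kappa_n/20 .$$

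The excess risk equals $\frac{\theta_t}8\big(h(\phi_1)-\langle\phi_1,\hat g-g_0\rangle\big)$. It follows that $\mathcal M_n^+\ge p\,\theta_t\kappa_n/160\ge c\,\kappa_n^2$. $\blacksquare$

### 5.3 Proof of Proposition 5.2

A decoy creates correlations between disjoint edges. We cancel them by mixing it with a second noise that has the opposite correlations. Condition (5.2) holds only on average over the vertices, whereas the second noise must be constructed for every value of them. The lemma below bridges this gap by truncation and iteration, as in [10].

Let $F$ be a measurable function on $\mathcal X^r$ whose values are linear maps between two fixed Euclidean spaces. Call $F$ *$m$-small* if

$$m^{|S|}\int FF^*\prod_{a\in S}\mu(dx_a)\preceq\mathrm{Id}\quad\text{a.e., for every }S\subseteq\{1,\dots,r\}.$$

The case $S=\emptyset$ says that $\|F\|\le1$. Take $r$ independent i.i.d. samples of size $m$ from $\mu$. For $\mathbf i\in\{1,\dots,m\}^r$, let $X_{\mathbf i}$ be the tuple whose $a$-th entry is the $i_a$-th point of the $a$-th sample.

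**Lemma 5.1** *If $r\le2$ and $F$ is $m$-small, there are linear maps $\Lambda_{\mathbf i}$, depending measurably on the samples, such that almost surely*

$$\mathbb E[\Lambda_{\mathbf i}\mid X_{\mathbf i}]=F(X_{\mathbf i})\qquad\text{and}\qquad\sum_{\mathbf i}\Lambda_{\mathbf i}\Lambda_{\mathbf i}^*\preceq24^2\,\mathrm{Id}.$$

**Proof of Lemma 5.1.** Let $\Sigma=\sum_{\mathbf i}FF^*(X_{\mathbf i})$. We first show by induction on $r$, for samples of any common size $m'\le m$, that

$$\mathbb E\Sigma^2\preceq2^r\,\mathbb E\Sigma.\tag{5.5}$$

For $r=0$ this follows from $0\preceq\Sigma\preceq\mathrm{Id}$. For $r\ge1$, group the terms by their first index, so that $\Sigma=\sum_i\Sigma_i$. Let $\mathbb E_1$ denote expectation over the first sample. The $\Sigma_i$ are independent given the other samples, so

$$\mathbb E_1\Sigma^2\preceq(\mathbb E_1\Sigma)^2+\sum_i\mathbb E_1\Sigma_i^2 .$$

The induction hypothesis applies to $\mathbb E_1\Sigma$, with the $m$-small function $(m'\int FF^*\mu(dx_1))^{1/2}$. It also applies to $\Sigma_i$, given the $i$-th point of the first sample. Each of the two terms therefore has expectation at most $2^{r-1}\mathbb E\Sigma$, which proves (5.5).

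Now fix $\mathbf i$, and split $\Sigma$ into $2^r$ sums $\Sigma_S$ according to the set $S$ of positions at which an index differs from $\mathbf i$. Given $X_{\mathbf i}$, inequality (5.5) applies to $\Sigma_S$ and gives $\mathbb E[\Sigma_S^2\mid X_{\mathbf i}]\preceq2^{|S|}\mathrm{Id}$. Since $\Sigma^2\preceq2^r\sum_S\Sigma_S^2$, we obtain

$$\mathbb E[\Sigma^2\mid X_{\mathbf i}]\preceq6^r\,\mathrm{Id}\preceq36\,\mathrm{Id}.\tag{5.6}$$

Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues above $144$, and set

$$\Lambda_{\mathbf i}^{(0)}=(\mathrm{Id}-\Pi)F(X_{\mathbf i}),\qquad F^{(1)}(x)=2\,\mathbb E[\Pi F(X_{\mathbf i})\mid X_{\mathbf i}=x].$$

By symmetry, $F^{(1)}$ does not depend on $\mathbf i$. The block row $(\Lambda^{(0)}_{\mathbf i})_{\mathbf i}$ has norm at most $12$, and $\mathbb E[\Lambda^{(0)}_{\mathbf i}\mid X_{\mathbf i}]=(F-F^{(1)}/2)(X_{\mathbf i})$.

The function $F^{(1)}$ is again $m$-small. Indeed, Jensen's inequality gives $F^{(1)}F^{(1)*}(X_{\mathbf j})\preceq4\,\mathbb E[\Pi\,FF^*(X_{\mathbf j})\,\Pi\mid X_{\mathbf j}]$. Sum this over the $m^{|S|}$ indices $\mathbf j$ that agree with $\mathbf i$ outside $S$. Then take the conditional expectation $\mathbb E'$ given the entries of $X_{\mathbf i}$ outside $S$. By (5.6),

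$$m^{|S|}\int F^{(1)}F^{(1)*}\prod_{a\in S}\mu(dx_a)\preceq4\,\mathbb E'[\Pi\Sigma\Pi]\preceq\frac4{144}\,\mathbb E'\Sigma^2\preceq\mathrm{Id}.$$

We can therefore iterate on the same samples, obtaining $\Lambda^{(k)}_{\mathbf i}$ and $F^{(k+1)}$ from $F^{(k)}$. The maps $\Lambda_{\mathbf i}=\sum_{k\ge0}2^{-k}\Lambda_{\mathbf i}^{(k)}$ form a block row of norm at most $24$, and their conditional expectations telescope to $F(X_{\mathbf i})$. $\blacksquare$

We now prove Proposition 5.2 in five steps. Put $K(z,z')=\mathbb E\phi(z)\phi(z')$ for $z,z'\in\mathcal X^2$.

*Step 1: factorization.* View the random variable $\phi(x,y)$ as a vector $u(x,y)$ in a finite-dimensional space $\mathcal H$, namely $L^2$ of the law of $\phi$. Likewise, view $\zeta(x,y)$ as a vector $\omega(x,y)$ in a finite-dimensional space $\mathcal H'$. Both vectors have norm at most $1$, and $K(z,z')=u(z)\cdot u(z')$. For symmetric $f$, define

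$$\mathbf Jf=\Big(n^{-1/2}\!\int f(\cdot,y)\,\omega(\cdot,y)\,\mu(dy),\ n^{-1}f\Big)\in L^2(\mu;\mathcal H')\oplus L^2_{\rm sym}(\mu^2).$$

Condition (5.2) says that $\|\int fu\,d\mu^2\|\le\|\mathbf Jf\|$. Hence $\int fu\,d\mu^2=\mathbf B\mathbf Jf$ for some contraction $\mathbf B$ from this direct sum to $\mathcal H$. By the Riesz representation theorem,

$$\mathbf B(\alpha,\beta)=\sqrt n\int T_x\alpha(x)\,\mu(dx)+n\int\beta\,\Psi\,d\mu^2$$

for some linear maps $T_x:\mathcal H'\to\mathcal H$ and some symmetric $\Psi:\mathcal X^2\to\mathcal H$. Testing against all symmetric $f$ gives, almost everywhere,

$$u(x,y)=\tfrac12T_x\omega(x,y)+\tfrac12T_y\omega(y,x)+\Psi(x,y).\tag{5.7}$$

The inequality $\mathbf B\mathbf B^*\preceq\mathrm{Id}$ reads

$$n\int D_x\,\mu(dx)\preceq\mathrm{Id},\qquad\text{where } D_x=T_xT_x^*+n\int\Psi\Psi^*(x,y)\,\mu(dy).\tag{5.8}$$

*Step 2: making the factors small.* The terms in (5.7) need not be bounded, so we regroup them. Let $\Pi_x$ be the spectral projection of $D_x$ for the eigenvalues above $1$, and let $\Pi_x^\perp=\mathrm{Id}-\Pi_x$. Define

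$$S_x=[\,\Pi_x,\ \Pi_x^\perp T_x\,]:\mathcal H\oplus\mathcal H'\to\mathcal H,\qquad b(x,y)=\big(u(x,y),\tfrac12\omega(x,y)\big),$$

$$\rho(x,y)=u(x,y)-S_xb(x,y)-S_yb(y,x).$$

We have $S_xS_x^*\preceq\Pi_x+\Pi_x^\perp D_x\Pi_x^\perp$, and the right side is dominated by both $\mathrm{Id}$ and $D_x$. By (5.8), the function $x\mapsto S_x$ is $n$-small.

We claim that the symmetric function $\rho/4$ is also $n$-small. First, $\|b\|\le\sqrt5/2$, so $\|\rho\|\le1+\sqrt5\le4$. Next, substituting (5.7) yields two expressions:

$$\rho(x,y)=\tfrac12\Pi_x^\perp T_y\omega(y,x)+\Pi_x^\perp\Psi(x,y)-S_yb(y,x),\tag{5.9}$$

$$\rho(x,y)=-\tfrac12\Pi_xT_y\omega(y,x)-\tfrac12\Pi_yT_x\omega(x,y)+(\mathrm{Id}-\Pi_x-\Pi_y)\Psi(x,y).\tag{5.10}$$

For any measure $\nu$, the quantity $\|\int FF^*d\nu\|^{1/2}$ is a seminorm in $F$. Fix $x$ and take $\nu=n\mu$ in the variable $y$. The three terms of (5.9) have seminorms at most $1/2$, $1$ and $\sqrt5/2$. These bounds follow respectively from (5.8), from $\Pi_x^\perp D_x\Pi_x^\perp\preceq\mathrm{Id}$, and from the smallness of $S$. Thus $n\int\rho\rho^*(x,y)\,\mu(dy)\preceq16\,\mathrm{Id}$.

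Finally, take $\nu=n^2\mu^2$. By (5.8) and $\Pi_x\preceq D_x$,

$$n^2\!\int\Pi_xT_yT_y^*\Pi_x\,d\mu^2\preceq n\!\int\Pi_x\,d\mu\preceq\mathrm{Id},\qquad n^2\!\int\Pi_x\Psi\Psi^*\Pi_x\,d\mu^2\preceq n\!\int\Pi_xD_x\Pi_x\,d\mu\preceq\mathrm{Id}.$$

The same bounds hold with $x$ and $y$ exchanged, and $n^2\int\Psi\Psi^*d\mu^2\preceq\mathrm{Id}$. By (5.10), the seminorm of $\rho$ is at most $\frac12+\frac12+3=4$. This proves the claim.

*Step 3: passing to the sample.* Let $m=\lfloor n/4\rfloor$. Choose disjoint sets $I_1,\dots,I_4\subset\{1,\dots,n\}$ of size $m$, uniformly and independently of the vertices, and condition on this choice.

Apply Lemma 5.1 to $x\mapsto S_x$ on each of the four samples separately. This gives maps $\Lambda_i$ for $i\in I_1\cup\dots\cup I_4$. Let $E_1$ be the set of edges joining $I_1$ to $I_2$, and $E_2$ the set of edges joining $I_3$ to $I_4$. Apply the lemma to $\rho/4$ on the pair of samples $(I_1,I_2)$, and again on $(I_3,I_4)$. This gives vectors $\Lambda_e\in\mathcal H$ for $e\in E_1\cup E_2$.

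Let $\mathcal K$ be the orthogonal sum of one copy of $\mathcal H\oplus\mathcal H'$ for each vertex and one copy of $\mathbb R$ for each edge. For $e=\{i,j\}\in E_1\cup E_2$, let $v_e\in\mathcal K$ have the component $b(X_i,X_j)$ at $i$, the component $b(X_j,X_i)$ at $j$, the component $4$ at $e$, and zeros elsewhere. For all other edges, put $v_e=0$. Then

$$\|v_e\|\le5,\qquad v_e\cdot v_{e'}=0\quad\text{if }e\cap e'=\emptyset .\tag{5.11}$$

Let $\mathbf A_1:\mathcal K\to\mathcal H$ be the block row with entries $\Lambda_i$ for $i\in I_1\cup I_2$, entries $\Lambda_e$ for $e\in E_1$, and zeros elsewhere. Define $\mathbf A_2$ in the same way from $I_3$, $I_4$ and $E_2$. Both have norm at most $24\sqrt3$. For $e\in E_k$, the definition of $\rho$ gives $\mathbb E[\mathbf A_kv_e\mid X_e]=u(X_e)$, while the other block row annihilates $v_e$.

The self-adjoint operator $M=\mathbf A_1^*\mathbf A_2+\mathbf A_2^*\mathbf A_1$ has norm at most $C_0=6\cdot24^2$. The vertices indexed by $I_1\cup I_2$ are independent of those indexed by $I_3\cup I_4$. Therefore, for disjoint $e$ and $e'$,

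$$\mathbb E[v_e\cdot Mv_{e'}\mid X_e,X_{e'}]=\begin{cases}K(X_e,X_{e'})&\text{if one edge is in }E_1\text{ and the other in }E_2,\\0&\text{otherwise.}\end{cases}\tag{5.12}$$

Over the choice of the four sets, the first case has probability

$$p_n=\frac{8m^4}{n(n-1)(n-2)(n-3)}\ge\frac8{7^4}.$$

*Step 4: rounding.* We adapt Krivine's argument [13]. Given the vertices and the four sets, define two matrices indexed by the edges:

$$G^\pm_{ee'}=\frac{v_e\cdot(C_0\mathrm{Id}\mp M)v_{e'}}{50C_0}.$$

They are positive semidefinite, with diagonal entries at most $1$. By (5.11), for disjoint edges they equal $\pm t_{ee'}$, where $t_{ee'}=-v_e\cdot Mv_{e'}/(50C_0)$.

Let $a=\log(1+\sqrt2)$, so that $\sinh a=1$. Write $G^{[k]}=G^+$ for even $k$ and $G^{[k]}=G^-$ for odd $k$, and set

$$\Gamma_{ee'}=\sum_{k\ge0}\frac{\big(a\,G^{[k]}_{ee'}\big)^{2k+1}}{(2k+1)!}.$$

By Schur's product theorem, $\Gamma$ is positive semidefinite. Its diagonal entries are at most $1$, and $\Gamma_{ee'}=\sin(a\,t_{ee'})$ for disjoint edges.

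Raise the diagonal entries to $1$, and let $(W_e)$ be the signs of a centered Gaussian vector with the resulting covariance. The signs of two standard Gaussian variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. For disjoint edges, the conditional mean of $W_eW_{e'}$ is thus $\frac{2a}\pi t_{ee'}$.

Now average using (5.12). Since $p_n$ is bounded below, we can multiply all the $W_e$ by one deterministic factor in $(0,1]$ to remove the dependence on $n$. We obtain variables $W_e\in[-1,1]$ and a universal $c_0>0$ such that

$$\mathbb E[W_e\mid X_1,\dots,X_n]=0,\qquad\mathbb E[W_eW_{e'}\mid X_e,X_{e'}]=-c_0K(X_e,X_{e'})\quad\text{if }e\cap e'=\emptyset .$$

*Step 5: the network.* Let $p=c_0/(1+c_0)$, and toss an independent coin. With probability $p$, put $Z_e=\phi(X_e)$ for all $e$, where $\phi$ is independent of the vertices. Otherwise, put $Z_e=W_e$ for all $e$. Given everything drawn so far, let the labels $Y_e$ be independent with means $(\psi(X_e)+Z_e)/2$. Call the resulting law $P$. By construction, it dominates $p\,\mathbb E\,\mathbb G((\psi+\phi)/2)$.

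Each $Z_e$ is centered given the vertices. For disjoint edges,

$$\mathbb E[Z_eZ_{e'}\mid X_e,X_{e'}]=\big(p-(1-p)c_0\big)K(X_e,X_{e'})=0 .$$

Given $(X_e,X_{e'})$, the signs $Y_e$ and $Y_{e'}$ therefore have means $\psi(X_e)/2$ and $\psi(X_{e'})/2$, and they are uncorrelated. Two uncorrelated signs are independent. Since $X_e$ and $X_{e'}$ are also independent, the two triples are independent. Thus $P\in\mathcal P_n(\mu)$ and $\eta=\psi/2$. $\blacksquare$

### 5.4 Proof of Theorem 3.2

*(i)* The first inequality is standard, and $R_n(g)-\mathbf R(g)=-\Delta_n(g)/2$. Each edge meets $2n-3$ edges, itself included. Hence every real symmetric $f$ satisfies $\mathbb E\Delta_n(f)^2\le4\|f\|_2^2/n$.

Haussler's theorem [11] provides, for the distance $\mu^2\{g\ne g'\}$, a $2^{-j}$-net $\mathcal N_j\subset\mathcal G$ with at most $e(V+1)(2e\,2^j)^V$ elements. Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$. At each level, bound the largest increment of $\Delta_n$ by the square root of the sum of the squared increments. As $V\ge2$, this gives

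$$\mathbb E\max_{g\in\mathcal N_J}|\Delta_n(g)|\le\sum_{j=0}^J\Big(\frac{32\,|\mathcal N_j|\,2^{-j}}n\Big)^{1/2}\le C_1^V\,2^{J(V-1)/2}n^{-1/2},\tag{5.13}$$

with a universal $C_1\ge2$.

Let $\pi g$ be an element of $\mathcal N_J$ nearest to $g$. Then

$$|\Delta_n(g-\pi g)|\le2\binom n2^{-1}\sum_e\mathbf 1_{\{g\ne\pi g\}}(X_e)+2\cdot2^{-J}.$$

The sets $\{g\ne g'\}$ form a class of VC dimension at most $10V$, by Sauer's lemma. The sum above involves only the i.i.d. vertices, so the reduction to disjoint pairs in [3, Lemma 3.1] does produce an i.i.d. sample. The classical VC bound then yields

$$\mathbb E\sup_g|\Delta_n(g-\pi g)|\le4\cdot2^{-J}+C\sqrt{V/n}.$$

Put $\delta=C_1^2n^{-1/(V+1)}$. If $\delta>1$, there is nothing to prove. Otherwise, choose $J$ with $\delta\le2^{-J}<2\delta$, which makes (5.13) at most $2^{-J}$. In this case $n\ge4^{V+1}$, so $\sqrt{V/n}\le Cn^{-1/3}\le Cn^{-1/(V+1)}$. This proves (i).

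*(ii)* Let $B=[1,2]$. For $q=2,4,8,\dots$, split $A_q=[2^{-q-1},2^{-q})$ into equal intervals $A_{q,t}$ indexed by $t\in\mathbb F_q^V$. For an affine hyperplane $H\subset\mathbb F_q^V$, let $U_H$ be the set of pairs with one point in $B$ and the other in $\bigcup_{t\in H}A_{q,t}$. Let $\mathcal G$ consist of the rules $g_H=2\mathbf 1_{U_H}-1$, over all $q$ and $H$.

A shattered set of pairs lies in a single $U_H$, so its indices $t$ lie in one hyperplane. Each index is also outside the affine hull of the others. There are therefore at most $V$ of them. Conversely, hyperplanes shatter any $V$ affinely independent points. Thus $\mathcal G$ has VC dimension $V$.

Given $n$, take the least $q$ with $q^{V+1}\ge2n$, so that $q\le4n^{1/(V+1)}$. Let $\mu$ be the average of the uniform laws on $A_q$ and $B$. Let $H$ and $H'$ be independent uniform hyperplanes in $\mathbb F_q^V$. With $U=(A_q\times B)\cup(B\times A_q)$, put

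$$\psi=\tfrac12g_H,\qquad\phi=\mathbf 1_{U_{H'}}-\tfrac1q\mathbf 1_U .$$

A point belongs to $H'$ with probability $1/q$. Two distinct points both belong to it with probability $q^{-1}(q^{V-1}-1)/(q^V-1)\le q^{-2}$. The covariance matrix of $(\mathbf 1_{H'}(t))_t$ is therefore dominated by $q^{-1}\mathrm{Id}$. For symmetric $f$, write $f_B(x)=\int_Bf(x,y)\,\mu(dy)$. Then

$$\mathbb E\langle\phi,f\rangle^2\le\frac4q\sum_t\Big(\int_{A_{q,t}}f_B\,d\mu\Big)^2\le\frac2{q^{V+1}}\int f_B^2\,d\mu\le\frac1n\int f_B^2\,d\mu .$$

So $\phi$ is a decoy, with $\zeta(x,y)=\mathbf 1_B(y)$.

Apply the reduction of Section 5.2. Here $\eta=g_H/4$, and the excess risk of any rule $\hat g$ equals $\frac18\|\hat g-g_H\|_1\ge0$. Since $\psi+\phi$ is symmetric in $H$ and $H'$, the worst-case expected excess risk is at least

$$\frac p{16}\,\mathbb E\|g_H-g_{H'}\|_1=\frac p{16}\cdot\frac2q\Big(1-\frac1q\Big)\ge\frac p{64}\,n^{-1/(V+1)}.$$

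Finally, as $n\to\infty$, the vertex laws converge weakly and $\|\eta+1/4\|_1\to0$. The triple $(X_1,X_2,Y_{12})$ therefore converges in distribution, as assumed in [3]. $\blacksquare$

### 5.5 Proof of inequality (3.4)

The vector $\gamma(X_1,X_2)$ has density $\varpi(t)=\prod_a2(1-t_a)$, which is at least $1$ on $T=[0,1/2]^d$. Let $M=\lceil n^{2/d}\rceil$. For $k\in\{1,\dots,M\}^d$, put

$$\phi_k=\frac{\sin(4\pi k\cdot\gamma)\,\mathbf 1_T(\gamma)}{\varpi(\gamma)} .$$

The functions $\sin(4\pi k\cdot t)$ are orthogonal in $L^2(T,dt)$, with squared norm $2^{-d-1}$. Bessel's inequality, applied to the conditional expectation of $f$ given $\gamma$, yields $\sum_k\langle\phi_k,f\rangle^2\le\|f\|_2^2$. As $M^d\ge n^2$, the function $\pm\phi_k$, with a uniform sign and a uniform $k$, is a decoy.

For $t\in T$ we have

$$\sin(4\pi k\cdot t)=\int_0^{dM/2}4\pi\cos(4\pi s)\,\mathbf 1_{\{k\cdot t>s\}}\,ds,$$

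a representation of the kind used by Barron [2]. Multiply by $\sin(4\pi k\cdot t)$ and integrate over $T$. This gives

$$2^{-d-1}\le\pi dM\sup_{g\in\mathcal G}|\langle\phi_k,g-g_0\rangle|$$

for every $k$. The first claim of Proposition 5.1 now yields (3.4). $\blacksquare$

### 5.6 Proof of Theorem 4.1

Let $\mathbf A(w)=\mathbb E\,\ell\big(Y_{12},(g_0+w\cdot\Phi)(X_1,X_2)\big)$. Up to a term that does not depend on $w$, the criterion minimized by $\hat w$ is $\mathbf A(w)-w\cdot\Delta_n(\Phi)$. Hence $\mathbf A(\hat w)\le\mathbf A(w)+2\|\Delta_n(\Phi)\|$ whenever $\|w\|\le1$.

The loss satisfies $\ell(y,t)\ge1-y\operatorname{clip}(t)$, with equality for $|t|\le1$, and it is $2$-Lipschitz in $t$. For $g\in\mathcal G$, choose $w$ in the unit ball with $\|g-g_0-w\cdot\Phi\|_1\le\varepsilon(\mathcal G-g_0,\Phi)$. Then

$$2\mathbf R(\hat g_\Phi)\le\mathbf A(\hat w)\le2\mathbf R(g)+2\varepsilon(\mathcal G-g_0,\Phi)+2\|\Delta_n(\Phi)\| .$$

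Take the infimum over $g$ and apply Lemma 3.1. $\blacksquare$
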